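# Sparse Composite Quantile Regression with Pivotal Calibration, Sharp Constants and Nearly Linear Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu and Zou (2020) proved that folded concave penalized composite quantile regression finds the oracle estimator when the $s$ nonzero coefficients are at least of order $\sqrt{s\log p/n}$. They selected its tuning parameter consistently for bounded $s$. We strengthen these results in three ways, without smoothing the loss. First, we prove the oracle property above the signal level
$$\frac{\sigma}{\sqrt n}\left(\frac{\sqrt{2\log p}}{\phi}+\sqrt{\frac{2\log s}{\phi}}\right),$$
where $\sigma^2$ is the classical variance constant of the estimator and $\phi$ is a lower eigenvalue bound for the design. For $\phi=1$ this level is minimax, including its constant. Second, we attain the same level by a calibration rule that needs no information about the errors, the sparsity or $\phi$. For Gaussian designs, both results require only $s\log p=o(n)$ and allow any number of quantiles. They also hold for fixed designs with more slowly growing sparsity. Third, for Gaussian designs, we prove that the information criteria of Gu and Zou remain consistent at nearly linear sparsity and without a finite error mean.

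## I. Introduction

Composite quantile regression (CQR, [1]) estimates the slopes of a linear model by averaging check losses over several quantile levels. It needs no error moments, and its asymptotic variance constant $\sigma^2$ is often much smaller than that of least squares or of a single quantile regression. Since this advantage is a constant factor, a theory of variable selection can display it only by keeping track of constants.

Gu and Zou [2] studied sparse CQR when the dimension $p$ greatly exceeds the sample size $n$. Their Theorem 2 shows, in the manner of [3], that the local linear approximation (LLA, [4]) algorithm reaches the oracle estimator in two steps. It needs signals of order $\sqrt{s\log p/n}$, its hypotheses force $s^2\log p=O(n)$, and its penalty level depends on unknown quantities. Their Theorems 3 and 4 select that level by information criteria, assuming $s=O(1)$. They remark that existing techniques, such as [5], handle growing $s$ only for polynomial $p$. They also suggest that their scale invariant criterion may require a finite error mean.

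Later work improved the order of the signal condition by smoothing the loss. At signals of order $\sqrt{\log p/n}$, Tan, Wang and Zhou [6] recover the oracle of a smoothed quantile regression, and Moon and Zhou [7] obtain a near-oracle rate for smoothed CQR. Neither identifies the constant. Pivotal penalty levels are known for the quantile and rank lassos [8], [9] and for some nonconvex criteria [10]. The folded concave rank regressions of [9], [11], however, are still tuned by information criteria.

More is known for least squares. The closest result to ours is Corollary 1 of Zhang [12] on the minimax concave penalty (MCP). Its signal condition has the same shape as ours, but its leading constant is more than twice as large and involves an upper eigenvalue. For independent covariates, [13] gives adaptive order-optimal selectors, and [14] finds the exact constant when $s=O(\log p)$. The boundary $\sqrt{2\log p}+\sqrt{2\log s}$ is familiar from the Gaussian sequence model [15].

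This article makes three contributions. Firstly, we prove the oracle property of unsmoothed CQR with an explicit constant, and we give lower bounds for that constant. Secondly, we give a scale equivariant calibration rule that attains the same constant. Lastly, we resolve both questions of [2] on information criteria for Gaussian designs. To our knowledge, neither an exact signal constant nor a fully calibrated oracle property under $s\log p=o(n)$ has been published for a check loss.

The main tool is a quadratic expansion of profiled CQR objectives that remains accurate when nearly $n/\log p$ coefficients are profiled out. Its proof combines the device of leaving out a predictor [16] with Tweedie's formula [17]. Our contraction argument follows multi-stage convex relaxation [18], and we treat inactive Gaussian covariates as in [19].

Section II defines the estimator. Section III presents the oracle property and the lower bounds, Section IV treats calibration, and Section V discusses limitations. Proofs are in Section VI and the appendices.

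## II. Penalized Composite Quantile Regression

Consider the model $y=X\beta^*+\varepsilon$, where $X$ is $n\times p$ with rows $x_i^{\mathrm T}$ and columns $X_j$, and $p\ge n$. The errors are i.i.d. and independent of $X$. They have a fixed distribution function $F$ with density $f$, and they absorb the intercept. Let $S$ be the support of $\beta^*$, $s=|S|\ge1$, and $\beta_{\min}=\min_{j\in S}|\beta_j^*|$.

Given levels $\tau_1,\dots,\tau_K\in(0,1)$ and positive weights $\omega_k$ summing to one, define
$$Q(\alpha,\beta)=\frac1n\sum_{i=1}^n\sum_{k=1}^K\omega_k\rho_{\tau_k}(y_i-\alpha_k-x_i^{\mathrm T}\beta),\qquad L(\beta)=\min_\alpha Q(\alpha,\beta),$$
where $\rho_\tau(e)=e(\tau-1\{e<0\})$. Equal weights give the loss of [2]. An *oracle estimator* is any minimizer of $L$ over vectors supported on $S$.

Put $\alpha_k^*=F^{-1}(\tau_k)$ and $\psi(e)=\sum_k\omega_k(\tau_k-1\{e<\alpha_k^*\})$, and set
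$$v=\operatorname{var}\psi(\varepsilon_1)=\sum_{k,l}\omega_k\omega_l(\tau_k\wedge\tau_l-\tau_k\tau_l),\qquad h=\sum_k\omega_kf(\alpha_k^*),\qquad \sigma=\frac{\sqrt v}{h}.$$
The number $v$ is known, whereas $h$ is not. For a fixed, arbitrarily small $\eta>0$, we always use the penalty level
$$\lambda=(1+\eta)\lambda_n,\qquad \lambda_n=\sqrt{2v\log p/n}.$$

Write $L_w(\beta)=L(\beta)+\sum_jw_j|\beta_j|$. The LLA algorithm for the MCP with concavity parameter $a>0$ starts from $w^{(0)}=(\lambda,\dots,\lambda)$ and iterates
$$\hat\beta^{(m)}\in\arg\min L_{w^{(m-1)}},\qquad w_j^{(m)}=\big(\lambda-|\hat\beta_j^{(m)}|/a\big)_+ .\tag{1}$$
Each step is a linear program, and $\hat\beta^{(1)}$ is the CQR lasso.

## III. Analysis of Penalized Composite Quantile Regression

Limits are taken as $n\to\infty$, with $p$, $s$, $\beta^*$ and the design depending on $n$. We fix $\phi\in(0,1]$ and assume one of two conditions.

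**(C1) Gaussian design.** The rows of $X$ are i.i.d. $N(0,\Sigma)$, with $\Sigma_{jj}\le1$ and $\Lambda_{\min}(\Sigma)\ge\phi$. The density $f$ is absolutely continuous with $\int|f'|<\infty$. The number $K$, the levels and the weights may depend on $n$, provided $v$ and $h$ stay bounded away from zero. Finally, $s\log p=o(n)$.

**(C2) Fixed design.** The columns of $X$ are centered and its entries are uniformly bounded. The matrix $\Sigma=X^{\mathrm T}X/n$ has $\Sigma_{jj}\le1$. For some $m_n$ with $m_n/s\to\infty$, its principal submatrices of order $m_n$ have eigenvalues at least $\phi$. The levels and weights are fixed, and $f$ is positive and Lipschitz near each $\alpha_k^*$. Finally, $s^2\log p=o(n)$ and $s^2\log n=o(\sqrt n\log p)$.

Neither condition involves error moments, incoherence or an upper eigenvalue.

### A. The oracle property

**Theorem 1.** *Assume (C1) or (C2). Suppose that $a\ge(1+\eta)/(h\phi)$ and*
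$$\beta_{\min}\ge(1+\eta)a\lambda+\sigma\sqrt{2\log s/(n\phi)}.$$
*There is a constant $C$, depending only on $\eta$, such that with probability tending to one, $\hat\beta^{(m)}$ is an oracle estimator for every $m\ge C\log(2s)$.*

Taking the smallest admissible $a$ and letting $\eta$ decrease gives the threshold
$$t_n=\frac{\sigma}{\sqrt n}\left(\frac{\sqrt{2\log p}}{\phi}+\sqrt{\frac{2\log s}{\phi}}\right).$$

*Remark 1.* Compared with Theorem 2 of [2], the factor $\sqrt s$ disappears and the error law enters only through $\sigma$. The first growth condition in (C2) is the little-$o$ form of the one implicit in [2]. It implies the second when $\log p\ge n^{1/4}\sqrt{\log n}$, and also when $s$ is bounded.

*Remark 2.* Condition (C1) places no lower bound on the individual values $f(\alpha_k^*)$. It allows $K=n-1$, $\tau_k=k/n$ and equal weights, in which case $L$ is a multiple of the Wilcoxon loss of [9].

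### B. Sharpness

**Theorem 2.** *Assume (C1), and let $\beta_j^*=t$ for all $j\in S$.*

*(a) Suppose $\log f$ is Lipschitz, and let $\mathcal I=\int f'^2/f$. Let $\Sigma=\phi I_p+(1-\phi)\mathbf 1\mathbf 1^{\mathrm T}$, let $S$ be uniform among sets of size $s$, and for fixed $c\in(0,1)$ let*
$$t=c\,\big(\sqrt{2\log p}+\sqrt{2\log s}\big)\big/\sqrt{n\mathcal I\phi}.$$
*Then $\Pr(\hat S=S)\to0$ for every estimator $\hat S$, even one that knows $f,\Sigma,s$ and $t$.*

*(b) Suppose $s\ge2$ and $\log s=o(\log p)$. Let $\Sigma$ have unit diagonal, entries $-(1-\phi)/(s-1)$ for distinct indices in $S$, and zeros elsewhere, so that $\Lambda_{\min}(\Sigma)=\phi$. Let $t=\phi^{-1}\sigma\sqrt{2\log p/n}=(1-o(1))t_n$. With probability tending to one, all iterates in (1) are zero, for every $a$.*

*Remark 3.* For any fixed levels and weights, and any prescribed $\sigma$, there is a density as in (a) with $\mathcal I=\sigma^{-2}$. Indeed, define $F$ by $F(0)=1/2$ and $F'=c'\sum_k\omega_k(F\wedge\tau_k-F\tau_k)$, with $c'>0$. Then $f'/f=-c'\psi$, so $\mathcal I=c'^2v$ and $h=c'v$. Thus for $\phi=1$, $t_n$ is the exact minimax threshold over error laws with a given $\sigma$. For logistic errors with equal weights and $\tau_k=k/(K+1)$, direct calculation gives $\sigma^2\mathcal I=(K+1)^2/\{K(K+2)\}$. With $K=19$ and $\phi=1$, $t_n$ is then within $0.13\%$ of the limit for all procedures.

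## IV. Tuning Parameter Calibration

### A. A pivotal rule

The level $\lambda$ is already free of unknowns, but the best $a$ depends on $h\phi$. We decrease $a$ until LLA reaches a fixed point at which no selected coefficient is penalized.

**Algorithm 1.**

1. Compute $\hat\beta^{(1)}$. If it is zero, return it. Set $N=\lceil\log^2n\rceil$.
2. For $l=0,1,2,\dots$, run $N$ steps of (1) with $a=n\|\hat\beta^{(1)}\|_\infty(1+\eta)^{-l}$.
3. Return $\hat\beta^{(N)}$ from the first run in which $w^{(N)}=w^{(N-1)}\in\{0,\lambda\}^p$.

The rule is equivariant under rescaling of $y$. It uses no density estimate, sample splitting or bound on the model size.

**Theorem 3.** *Assume (C1) or (C2), and $\beta_{\min}\ge(1+\eta)^4t_n$. With probability tending to one, Algorithm 1 stops after $O(\log(n+n\|\beta^*\|_\infty))$ runs and returns an oracle estimator, whose support is $S$.*

### B. Information criteria

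Up to an additive constant, the criteria of [2] are
$$\mathrm{BIC}^{\mathrm H}(\beta)=L(\beta)+\|\beta\|_0\frac{C_n\log p}{n},\qquad \mathrm{BIC}^{\mathrm{HL}}(\beta)=\log L(\beta)+\|\beta\|_0\frac{C_n\log p}{n}.$$
For the first, put $d_n=1$. For the second, let $d_n\ge1$ satisfy $n^{-1}\sum_i|\varepsilon_i|=O_P(d_n)$.

**Theorem 4.** *Assume (C1), $J_n\ge s$, $J_n\log p=o(n)$, $C_n\to\infty$, and*
$$d_nC_n\log p/n=o\big(\min\{\beta_{\min}^2,1/s\}\big).$$
*With probability tending to one, the minimizers of the criterion over $\{\beta:\|\beta\|_0\le J_n\}$ are exactly the oracle estimators.*

*Remark 4.* The criterion therefore selects an oracle estimator from any solution path that contains one. For Gaussian designs, this removes the assumptions $s=O(1)$, $J_n^2\log p=o(n)$ and $J_n\log p/n=o(\beta_{\min}^2)$ of [2]. For Cauchy errors one may take $d_n=\log n$, so a finite mean is not necessary for consistency of $\mathrm{BIC}^{\mathrm{HL}}$.

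## V. Discussion

The variance constant of CQR also governs the signal strength at which LLA finds the oracle, and calibration costs nothing in that constant.

Our results do not contain Theorem 2 of [2] in every respect. They are asymptotic, concern the MCP, and use $O(\log 2s)$ iterations in place of two. Nearly linear sparsity is proved only for Gaussian designs, and we do not claim that the growth conditions in (C2) are optimal. When $\phi<1$, Theorem 2(b) shows that the factor $1/\phi$ is necessary for our algorithm, while Theorem 2(a) gives only $1/\sqrt\phi$ for arbitrary procedures.

## VI. Proofs

We write "w.h.p." for "with probability tending to one". For $z\in\mathbb R^n$ and $\Delta\in\mathbb R^p$, let $\|z\|_n=\|z\|_2/\sqrt n$ and $\|\Delta\|_\Sigma^2=\Delta^{\mathrm T}\Sigma\Delta$. Set
$$\mu=h\phi,\qquad c_0=\frac{\eta}{3(1+\eta)},\qquad w_j^o=\lambda1\{j\notin S\},$$
so that $\lambda_n=(1-3c_0)\lambda$. The letter $b$ denotes any oracle estimator. Let $\mathcal M(C_0)$ collect all minimizers of $L_w$, over those $w\in[0,\lambda]^p$ having $w_j\ge(1-c_0)\lambda$ for all but $C_0s$ indices.

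**Lemma 1.** *Assume (C1) or (C2). Fix $C_0,C_1,\kappa>0$ and $\gamma\in(0,1)$. W.h.p. the following hold for all $b$ and all $\beta\in\mathcal M(C_0)$.*

*(a) $\|b-\beta^*\|_\infty\le\sigma\sqrt{2\log s/(n\phi)}+\kappa\lambda$.*

*(b) $L(\beta')\ge L(b)-(1-2c_0)\lambda\|\beta'_{S^c}\|_1$ for every $\beta'\in\mathbb R^p$.*

*(c) $\|\beta-b\|_2\le B\sqrt s\lambda$, for a constant $B$ that does not depend on $C_1,\kappa,\gamma$.*

*(d) If $1\le|T|\le C_1s$ and $w\in[0,\lambda]^p$ equals $w^o$ outside $T$, then*
$$\min L_w\le(1-\gamma)L_w(\beta)+\gamma L_w(b)-\frac\mu2\gamma(1-\gamma)\|(\beta-b)_T\|_2^2+\kappa\mathcal N,\tag{2}$$
*where $\mathcal N=\lambda^2|T|+\|(\beta-b)_T\|_2^2+\lambda\|\beta_{S^c}\|_1$.*

*Proof.* See Appendices A and B. ∎

**Lemma 2.** *Assume (C1) or (C2). Fix $C_0$ and $\gamma\in(0,1/4]$, and put $\zeta=\gamma^2c_0$. W.h.p. the following holds simultaneously for all $w$, $T_0$ and $\beta$.*

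*Let $w\in[0,\lambda]^p$ and $|T_0|\le C_0s$. Suppose that outside $T_0$, $w_j=0$ for $j\in S$ and $w_j\ge(1-\zeta)\lambda$ for $j\notin S$. If $\beta$ minimizes $L_w$ and $U(\beta)=\{j:|\beta_j-b_j|>\zeta\lambda/\mu\}$, then*
$$(1-2\gamma)\mu\|(\beta-b)_{T_0\cup U(\beta)}\|_2\le\|(w-w^o)_{T_0}\|_2+\gamma\zeta\lambda\sqrt{|T_0|}.\tag{3}$$
*If $T_0$ is empty, then $\beta$ is an oracle estimator.*

*Proof.* The last assertion follows from Lemma 1(b), since $\zeta<2c_0$.

Let $T=T_0\cup U(\beta)$, which we may assume nonempty. Since $\beta\in\mathcal M(C_0+1)$, Lemma 1(c) gives $|T|\le C_1s$ for a constant $C_1$. Put
$$x=\|(\beta-b)_T\|_2,\qquad z=\lambda\|\beta_{S^c}\|_1,\qquad A=\|(w-w^o)_{T_0}\|_2.$$
Let $\bar w$ equal $w$ on $T_0$ and $w^o$ elsewhere. Then $\bar w\ge w$, so $L_w(\beta)\le\min L_{\bar w}$. Moreover, $L_{\bar w}(\beta)\le L_w(\beta)+\zeta z$ and $L_{\bar w}(b)=L_w(b)$. Applying (2) to $\bar w$ gives
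$$L_w(b)-L_w(\beta)\ge\tfrac\mu2(1-\gamma)x^2-(\zeta z+\kappa\mathcal N)/\gamma.\tag{4}$$

By Lemma 1(b), $b$ minimizes $L_{w^o}$. Inequality (2), with $1-\gamma$ in place of $\gamma$, and Lemma 1(b) give respectively
$$L_{w^o}(\beta)-L_{w^o}(b)\ge\tfrac\mu2(1-\gamma)x^2-\kappa\mathcal N/\gamma,\qquad L_{w^o}(\beta)-L_{w^o}(b)\ge2c_0z.$$
Average these with weights $1-\gamma$ and $\gamma$, and add (4). The left side becomes $\sum_j(w_j^o-w_j)(|\beta_j|-|b_j|)\le Ax+\zeta z$. Hence
$$\mu(1-\gamma)^2x^2+c_0\gamma(1-\gamma)z\le Ax+2\kappa\mathcal N/\gamma.$$
Now $\lambda^2|T|\le\lambda^2|T_0|+(\mu/\zeta)^2x^2$. For small $\kappa$ we obtain
$$\mu(1-2\gamma)x^2\le Ax+2\kappa\lambda^2|T_0|/\gamma,$$
and (3) follows after decreasing $\kappa$ again. ∎

*Proof of Theorem 1.* Choose $\gamma\le1/4$ so that
$$\varrho=\frac{(1+\eta)^{-1}+\gamma}{1-2\gamma}<1.$$
Work on the events of Lemmas 1 and 2, with $C_0=1+16/\{\zeta(1-\varrho)\}^2$. These events do not depend on $a$. Let $a_*=(1+\eta)/\mu$, $U_m=U(\hat\beta^{(m)})$ and $e_m=\|(\hat\beta^{(m)}-b)_{U_m}\|_2$. Note that $\zeta\lambda\sqrt{|U_m|}\le\mu e_m$.

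*Step 1: a bound for every $a\ge a_*$.* Inequality (3) with $T_0=S$ gives $e_1\le4\lambda\sqrt s/\mu$. For $j\notin S$,
$$|w_j^{(m)}-w_j^o|\le|\hat\beta_j^{(m)}-b_j|/a,\tag{5}$$
and this is at most $\zeta\lambda$ if $j\notin U_m$. So, as long as $|S\cup U_m|\le C_0s$, we can apply (3) with $T_0=S\cup U_m$ to get $e_{m+1}\le\varrho e_m+4\lambda\sqrt s/\mu$. By induction,
$$e_m\le\frac{4\lambda\sqrt s}{\mu(1-\varrho)}\quad\text{and}\quad|S\cup U_m|\le C_0s\quad\text{for all }m.\tag{6}$$

*Step 2: contraction.* Since $\zeta<\eta$, the signal condition and Lemma 1(a) with small $\kappa$ give
$$\min_{j\in S}|b_j|\ge a\lambda+\zeta\lambda/\mu.\tag{7}$$
Under (7), inequality (5) also holds for $j\in S$, and $w_j^{(m)}=0$ on $S\setminus U_m$. We may therefore take $T_0=U_m$, and (3) yields $e_{m+1}\le\varrho e_m$. A nonempty $U_m$ has $e_m>\zeta\lambda/\mu$, so $U_m$ is empty after $O(\log2s)$ steps. By Lemma 2, all later iterates are oracle estimators. ∎

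We next record a Chernoff bound. Let $\xi_i$ be i.i.d. with $\mathbb E\xi_1^2e^{|\xi_1|}\to0$, and let $n^{-1/2}\le R=o(1)$. For fixed $\kappa,M>0$ and large $n$,
$$\Pr\Big(\Big|\frac1n\sum_i\xi_i-\mathbb E\xi_1\Big|>\kappa R\Big)\le e^{-MnR^2}.\tag{8}$$
Indeed, $\log\mathbb Ee^{\vartheta(\xi_1-\mathbb E\xi_1)}\le\vartheta^2\mathbb E\xi_1^2e^{|\xi_1|}$ for $|\vartheta|\le1$, and we take $\vartheta=\pm(M+2)R/\kappa$.

Write $L(\beta)=D(y-X\beta)$, where $D(e)=\min_\alpha n^{-1}\sum_{i,k}\omega_k\rho_{\tau_k}(e_i-\alpha_k)$ is a dispersion in the sense of Jaeckel [20]. Let $F_n$ be the empirical distribution function of the errors. The event $\mathcal E=\{\|F_n-F\|_\infty\le n^{-1/4}\}$ holds w.h.p.

**Lemma 3.** *Assume (C1), let $r_n\to0$, and fix $\kappa,M>0$. Let $W\sim N(0,I_n)$ be independent of $\varepsilon$, and put $V=W^{\mathrm T}\psi(\varepsilon)/n$. Let $\pi$ be a nonrandom closed proper convex function that is infinite outside $\{\|z\|_n\le r_n\}$. Define*
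$$\Phi(t)=\min_z\{D(\varepsilon-tW-z)+\pi(z)\}.$$
*For large $n$, uniformly in $\pi$ and in $R\in[n^{-1/2},r_n]$,*
$$\Pr\Big(\mathcal E,\ \sup_{|t|\le R}\big|\Phi(t)-\Phi(0)+tV-ht^2/2\big|>\kappa R^2\Big)\le e^{-MnR^2}.$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 2.* (a) Write $X_j=\sqrt\phi Z_j+\sqrt{1-\phi}Z_0$, with independent standard Gaussian vectors $Z_j$, and let $\ell=-f'/f$. For $j\in S$ and $l\notin S$, the log likelihood ratio for exchanging $j$ with $l$ is $\sum_i\Lambda_i$, where
$$\Lambda_i=\log f(\varepsilon_i-d_i)-\log f(\varepsilon_i),\qquad d=t\sqrt\phi(Z_l-Z_j).$$
The variable $\xi_i=\{\Lambda_i-d_i\ell(\varepsilon_i)\}/t$ tends to zero almost surely as $t\to0$, and it is bounded by $C|Z_{il}-Z_{ij}|$. Dominated convergence gives $\mathbb E\xi_i^2e^{|\xi_i|}\to0$. Since $\mathbb Ee^{\Lambda_i}=1$, it also gives
$$\mathbb E\Lambda_i=-\mathbb E(e^{\Lambda_i}-1-\Lambda_i)=-(1+o(1))\mathcal I\phi t^2.$$
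By (8) with $R=t$ and a union bound over pairs,
$$\sum_i\Lambda_i=d^{\mathrm T}\ell(\varepsilon)-(1+o_P(1))n\mathcal I\phi t^2$$
uniformly in $j,l$.

Given $\varepsilon$, the variables $Z_j^{\mathrm T}\ell(\varepsilon)/\|\ell(\varepsilon)\|_2$ are i.i.d. standard normal. Therefore $\max_{j,l}d^{\mathrm T}\ell(\varepsilon)=(c^{-1}+o_P(1))n\mathcal I\phi t^2$. Some likelihood ratio thus diverges, and the posterior mass $P_S$ of the true support tends to zero in probability. Finally, $\Pr(\hat S=S)\le\Pr(P_S>\kappa)+\kappa$ for every $\kappa>0$.

(b) Here $\Sigma\beta^*=\phi\beta^*$. Write $X\beta^*=\nu W$, where $\nu^2=\phi st^2\to0$ and $W\sim N(0,I_n)$. Then $X_j=(\phi\beta_j^*/\nu)W+X_j'$, where $X_j'$ is Gaussian, independent of $(W,\varepsilon)$, with entrywise variance at most one.

Let $u/n$ be the subgradient of $D$ at $y$ of least norm. Lemma 3 with $R=2\nu$ and $z$ restricted to zero, together with convexity, gives $W^{\mathrm T}u/n=(h+o_P(1))\nu$. By (10) below, $\|u\|_n^2=v+o_P(1)$. Thus
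$$\max_{j\notin S}|X_j^{\mathrm T}u|/n\le(1+o_P(1))\lambda_n,\qquad\max_{j\in S}|X_j^{\mathrm T}u|/n\le h\phi t+o_P(\lambda_n).$$
Since $h\phi t=\lambda_n$, w.h.p. $\|X^{\mathrm T}u\|_\infty/n<\lambda$. Then zero is the unique lasso solution, and the weights never change. ∎

*Proof of Theorem 3.* We keep the events and notation from the proof of Theorem 1. Since $t_n=\lambda_n/\mu+\sigma\sqrt{2\log s/(n\phi)}$, Lemma 1(a) gives (7) for every $a\le(1+\eta)a_*$.

*The grid starts above $a_*$.* The inequality $\varrho<1$ implies $(1-2\gamma)(1+\eta)>1+\gamma$. Hence (3) with $T_0=S$ shows that $|\hat\beta_j^{(1)}-b_j|<a_*\lambda$ for some $j\in S$. It follows that $n\|\hat\beta^{(1)}\|_\infty\ge n\lambda\eta a_*>a_*$ for large $n$. So the grid contains a point of $[a_*,(1+\eta)a_*]$. By Lemma 1(a) and (c), this point is reached within the stated number of runs.

*The algorithm stops no later than this point.* There, Step 2 above shows that $\hat\beta^{(N-1)}$ and $\hat\beta^{(N)}$ are oracle estimators. By (7), both weight vectors equal $w^o$.

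*Every stop at $a\ge a_*$ is correct.* Let $\beta$ be the output and $\hat S$ its support. The stopping rule says that $\beta$ minimizes $L_w$ with $w_j=\lambda1\{j\notin\hat S\}$, and that $|\beta_j|\ge a\lambda$ on $\hat S$. Let $T_0=\hat S\triangle S$. Every $j\in T_0$ has $|\beta_j-b_j|\ge a_*\lambda$, and $|T_0|\le C_0s$ by (6). So (3) gives
$$(1-2\gamma)(1+\eta)\sqrt{|T_0|}\le(1+\gamma)\sqrt{|T_0|}.$$
Thus $T_0$ is empty, and $\beta$ is an oracle estimator. ∎

**Lemma 4.** *Assume (C1). There is a constant $c_1>0$ such that, for each sequence $r\to0$ with $r\ge\lambda$, the following hold w.h.p.*

*(a) $L(\beta^*+\Delta)-L(\beta^*)\ge2c_1r^2$ whenever $\|\Delta\|_\Sigma=r$ and $\lambda\|\Delta\|_1\le c_1r^2$.*

*(b) Fix $\gamma,\kappa$ and suppose $r/(\sqrt s\lambda)\to\infty$. Then (2) holds for all $1\le|T|\le r^2/\lambda^2$, all $w\in[0,\lambda]^p$ equal to $w^o$ outside $T$, and all $\beta$ in*
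$$\mathcal B(r)=\{\beta^*+\Delta:\|\Delta\|_\Sigma\le r,\ \lambda\|\Delta\|_1\le r\}.$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 4.* Put $q_n=C_n\log p/n$. Choose $g_n$ and $r\to0$ such that
$$d_nq_n\ll g_n\ll\min\{\beta_{\min}^2,1/s\},\qquad r^2\gg J_n\lambda^2+sg_n.$$
We claim that w.h.p. every $\beta$ with support $A\ne S$ and $|A|\le J_n$ satisfies
$$L(\beta)-L(b)\ge g_n|S\setminus A|-C\lambda^2|A\setminus S|.\tag{9}$$
The vector $\Delta=\beta-\beta^*$ has $\|\Delta\|_1\le\sqrt{2J_n/\phi}\,\|\Delta\|_\Sigma$. If $\|\Delta\|_\Sigma\ge r$, then Lemma 4(a), convexity and $L(b)\le L(\beta^*)$ give $L(\beta)-L(b)\ge2c_1r^2\ge sg_n$.

Otherwise $\beta\in\mathcal B(r)$. Apply (2) with $w=w^o$, $\gamma=1/2$, $T=A\triangle S$ and small $\kappa$. Since $\min L_{w^o}=L(b)$,
$$L(\beta)-L(b)\ge\tfrac\mu5\|(\beta-b)_T\|_2^2-2\lambda\|\beta_{A\setminus S}\|_1-\lambda^2|T|.$$
Each $j\in S\setminus A$ contributes $\mu b_j^2/5-\lambda^2\ge g_n$, by Lemma 1(a). Each $j\in A\setminus S$ contributes at least $-(1+5/\mu)\lambda^2$. This proves (9).

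As $\lambda^2\ll q_n\ll g_n$, (9) gives $\mathrm{BIC}^{\mathrm H}(\beta)>\mathrm{BIC}^{\mathrm H}(b)$.

For the second criterion, $L(b)=D(\varepsilon)+o_P(1)$ by (11) below, and
$$v\min_x\frac1n\sum_i|\varepsilon_i-x|\le D(\varepsilon)\le\frac1n\sum_i|\varepsilon_i|.$$
Thus $L(b)$ is $O_P(d_n)$ and is w.h.p. bounded away from zero. The right side of (9) tends to zero uniformly, so expanding the logarithm gives
$$L(b)\{\mathrm{BIC}^{\mathrm{HL}}(\beta)-\mathrm{BIC}^{\mathrm{HL}}(b)\}\ge\{g_n/2-q_nL(b)\}|S\setminus A|+\{q_nL(b)-2C\lambda^2\}|A\setminus S|>0$$
w.h.p. Among vectors with support $S$, both criteria are minimized exactly by the oracle estimators. ∎

## Appendix A. Proofs for Gaussian Designs

By linear programming duality, $D(e)=\max_{u\in\mathcal U}u^{\mathrm T}e/n$, where
$$\mathcal U=\Big\{\sum_k\omega_ku^k:\ u^k\in[\tau_k-1,\tau_k]^n,\ \mathbf 1^{\mathrm T}u^k=0\Big\}.$$
In particular, $D$ is 1-Lipschitz for $\|\cdot\|_n$. We call a maximizer $u$ a *score vector* of $e$. Equivalently, $u/n\in\partial D(e)$.

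Under (C1), $f$ is bounded and uniformly continuous. For $r>0$, let $\delta(r)=r+2\sqrt r\sup f+2n^{-1/4}$. On $\mathcal E$, if $\|z\|_n,\|z'\|_n\le r$ and $u$ is a score vector of $\varepsilon-z$, then
$$\|u-\psi(\varepsilon-z')\|_1\le4n\delta(r).\tag{10}$$

To see this, fix $k$. There is a threshold $q$ such that $u_i^k=\tau_k-1\{\varepsilon_i-z_i<q\}$ unless $\varepsilon_i-z_i=q$. Hence $u_i^k=\tau_k-1\{\varepsilon_i<q\}$ unless $|z_i|>\sqrt r$ or $|\varepsilon_i-q|\le\sqrt r$. These exceptions number at most $n\delta(r)$. Since $\mathbf 1^{\mathrm T}u^k=0$, we get $|F_n(q-)-\tau_k|\le\delta(r)$. Replacing $q$ by $\alpha_k^*$ therefore changes at most $2n\delta(r)$ indicators. Replacing $\varepsilon$ by $\varepsilon-z'$ changes at most $n\delta(r)$ more. Averaging over $k$ proves (10).

*Proof of Lemma 3.* The function $\Psi(e)=\min_z\{D(e-z)+\pi(z)\}$ is finite and convex. Let $u(e)/n$ be its subgradient of least norm. If $z$ attains the minimum, then $u(e)$ is a score vector of $e-z$.

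Fix $|t|\le R$ and put $e=\varepsilon-tW$. A subgradient of $\Phi$ at $t$ is
$$-\frac{W^{\mathrm T}u(e)}n=-V-\frac{W^{\mathrm T}\{\psi(e)-\psi(\varepsilon)\}}n-\frac{W^{\mathrm T}\{u(e)-\psi(e)\}}n.$$

*The middle term.* The summands $\xi_i=W_i\{\psi(e_i)-\psi(\varepsilon_i)\}$ satisfy $\mathbb E\xi_i^2e^{|\xi_i|}=O(R)$. Gaussian integration by parts gives
$$\mathbb E\xi_i=-t\sum_k\omega_k\mathbb Ef(\alpha_k^*+tW_i)=-ht+o(R).$$
So (8) applies to them.

*The last term.* Let $\delta_n=4\delta(3r_n)$. Define $d=u(e)-\psi(e)$ if this vector has $\ell_1$ norm at most $n\delta_n$, and $d=0$ otherwise. By (10), the first case holds on $\mathcal E\cap\{\|W\|_n\le2\}$, and $\Pr(\|W\|_n>2)\le e^{-n/2}$. Also $|d_i|\le1$.

The vector $d$ is a function of $e$, and the $W_i$ are independent given $e$. Integration by parts gives Tweedie's formula
$$\mathbb E(W_i\mid e_i)=t\,\mathbb E\{(f'/f)(\varepsilon_i)\mid e_i\}.$$
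Fix $M'>0$, let $|\vartheta|=M'R\le1$, and define the integrable variable $Y_i=|f'/f|(\varepsilon_i)+M'W_i^2e^{|W_i|}$. For any $B>0$,
$$\mathbb E(e^{\vartheta d_iW_i}\mid e)\le1+|\vartheta|R|d_i|\,\mathbb E(Y_i\mid e_i)\le e^{|\vartheta|RB|d_i|}\big[1+|\vartheta|R\,\mathbb E\{(Y_i-B)_+\mid e_i\}\big].$$
Multiply over $i$, use $\|d\|_1\le n\delta_n$, and take expectations, noting that the bracketed factors are independent. With $B=\delta_n^{-1/2}$,
$$\mathbb Ee^{\vartheta d^{\mathrm T}W}\le\exp\big[nM'R^2\{B\delta_n+\mathbb E(Y_1-B)_+\}\big]=e^{o(nR^2)}.$$
Consequently $\Pr(|d^{\mathrm T}W|>\kappa'nR)\le2\exp\{-(\kappa'M'-o(1))nR^2\}$ for every fixed $\kappa'>0$.

*Conclusion.* Since $M'$ is arbitrary and $nR^2\ge1$, we have shown the following for all fixed $\kappa',M''$. Outside a subset of $\mathcal E$ of probability at most $e^{-M''nR^2}$, on $\mathcal E$ the function $\Phi$ has a subgradient at $t$ within $\kappa'R$ of $-V+ht$. Apply this on a grid in $[-R,R]$ that contains the endpoints, has mesh at most $\kappa'R$, and has boundedly many points. Monotonicity of subgradients gives $|\Phi'(t)+V-ht|\le(1+h)\kappa'R$ almost everywhere on $[-R,R]$. Integrating completes the proof. ∎

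*Proof of Lemma 4(a).* We use Gordon's comparison in the form given in [21]. Let $G$ be a standard Gaussian matrix, and let $g,g'$ be independent standard Gaussian vectors. For $x,u$ ranging over compact sets and continuous $\varphi$,
$$\Pr\Big(\min_x\max_u\{u^{\mathrm T}Gx+\varphi(x,u)\}<c\Big)\le2\Pr\Big(\min_x\max_u\{\|x\|_2g^{\mathrm T}u+\|u\|_2g'^{\mathrm T}x+\varphi(x,u)\}\le c\Big).$$
Apply this given $\varepsilon$, with $x=\Sigma^{1/2}\Delta$, $u\in\mathcal U$ and $\varphi=u^{\mathrm T}\varepsilon$. Since $\|u\|_2\le\sqrt n$, the second min-max, divided by $n$, is at least
$$D(\varepsilon+rg)-\frac{c_1r^2\|\Sigma^{1/2}g'\|_\infty}{\lambda\sqrt n}.$$
By Lemma 3, the first term is $L(\beta^*)+(h/2+o_P(1))r^2$. The subtracted term is at most $Cc_1r^2$ w.h.p. It remains to take $c_1$ small. ∎

*Proof of Lemma 1(a)–(c) under (C1).* We begin with (c). Let $u$ be the score vector of $\varepsilon$ of least norm. By (10), $\|u\|_n^2=v+o_P(1)$, so Gaussian tails give $\|X^{\mathrm T}u\|_\infty/n\le(1-2c_0)\lambda$ w.h.p.

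Let $\beta=\beta^*+\Delta$ satisfy $L_w(\beta)\le L_w(\beta^*)$, with $w$ as in the definition of $\mathcal M(C_0)$. We may assume $C_0\ge1$, so this includes $\beta=b$ with $w=w^o$. Put $T_1=S\cup\{j:w_j<(1-c_0)\lambda\}$. The subgradient inequality gives
$$c_0\|\Delta\|_1\le2\|\Delta_{T_1}\|_1,\qquad\text{hence}\qquad\|\Delta\|_1\le C\sqrt s\|\Delta\|_\Sigma.$$
Let $r_0=\max(1,C/c_1)\sqrt s\lambda$. If $\|\Delta\|_\Sigma\ge r_0$, shrink $\Delta$ to norm $r_0$. At that point the loss has increased by at least $2c_1r_0^2$, by Lemma 4(a), and the penalty has decreased by at most $c_1r_0^2$. This contradicts convexity. So $\|\Delta\|_\Sigma\le r_0$ and $\lambda\|\Delta\|_1\le c_1r_0^2$, which proves (c).

Now fix $r\to0$ with $r/(\sqrt s\lambda)\to\infty$. We have just shown that w.h.p. $\mathcal B(r)$ contains $\mathcal M(C_0)$ and every $b$. Chevet's inequality [22] states that $\mathbb E\sup_x\|Gx\|_2\le\sqrt n\sup_x\|x\|_2+\mathbb E\sup_xg^{\mathrm T}x$, for $G$ with $n$ rows and $x$ in a bounded symmetric set. It gives $\mathbb E\sup_{\mathcal B(r)}\|X(\beta-\beta^*)\|_n\le Cr$. Hence w.h.p.
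$$\sup_{\beta\in\mathcal B(r)}\|X(\beta-\beta^*)\|_n\le\sqrt r/3.\tag{11}$$

For (b), optimality provides a score vector $u$ of $y-Xb$ with $X_S^{\mathrm T}u=0$. It can be chosen as a measurable function of $(\varepsilon,X_S)$. By (10) and (11), $\|u\|_n^2=v+o_P(1)$. Given $(\varepsilon,X_S)$, each $X_j^{\mathrm T}u/n$ with $j\notin S$ is centered Gaussian with variance at most $\|u\|_n^2/n$. So $\|X^{\mathrm T}u\|_\infty/n\le(1-2c_0)\lambda$ w.h.p., and the subgradient inequality gives (b).

For (a), fix $j\in S$. Write $X_j$ as a linear combination of the columns of $X_{S\setminus j}$ plus $\sigma_jW$, where $W\sim N(0,I_n)$ is independent of those columns and $\phi\le\sigma_j^2\le1$. Given $X_{S\setminus j}$, let $\pi$ be zero on the vectors in its column span with $\|z\|_n\le\sqrt r$, and infinite elsewhere.

W.h.p. $\|W\|_n\le2$ for every $j$. By (11), the oracle fit then obeys this constraint, so $\sigma_j(b_j-\beta_j^*)$ minimizes $\Phi$. The corresponding variables $V_j$ are Gaussian given $\varepsilon$, whence
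$$\max_{j\in S}|V_j|\le\sqrt{2v\log s/n}+o_P(\lambda).$$
Apply Lemma 3 with $R=2\lambda/h$ and take a union bound over $j$. Convexity gives $\sigma_j(b_j-\beta_j^*)=V_j/h+o_P(\lambda)$ uniformly, which proves (a). ∎

*Proof of Lemma 4(b) and of Lemma 1(d) under (C1).* The former implies the latter, because $\mathcal M(C_0)\subset\mathcal B(r)$ w.h.p.

Represent $X$ as $\sqrt\phi Z+X''$, where $Z$ is standard Gaussian and $X''$ is independent of $Z$, with row covariance $\Sigma-\phi I_p$. For a given $T$, define $X'$ by $X'\Delta=X\Delta-\sqrt\phi Z_T\Delta_T$. Then $X'$ is independent of $Z_T$. Let
$$\mathcal K=\{\Delta:\|\Delta\|_2\le1,\ \|X'\Delta\|_n\le\sqrt r\}.$$
By (11) and the same bound for $\sqrt\phi Z$, w.h.p. $\|X'(\beta-\beta^*)\|_n\le2\sqrt r/3$ for all $T$ and all $\beta\in\mathcal B(r)$. Also, w.h.p. all columns of $X$ and $Z$ have $\|\cdot\|_n$ norm at most 2.

*Discretization.* Subtract the constant $\sum_jw_j|\beta_j^*|$ from $L_w$, which does not affect (2). Round the coordinates in $T$ of $w$, $\beta-\beta^*$ and $b-\beta^*$ toward zero, to multiples of $n^{-2}$. The last two vectors remain in $\mathcal K$. Rounding changes $L_w$ on $\beta^*+\mathcal K$, and each term on the right of (2), by $O(|T|n^{-2})=o(\lambda^2|T|)$. It therefore suffices to treat the rounded quantities, with the minimum in (2) taken over $\beta^*+\mathcal K$. Write $x=(\beta-\beta^*)_T$ and $x'=(b-\beta^*)_T$.

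*Profiling.* For $\chi\in\mathbb R^T$, let
$$P(\chi)=\min\{L_w(\beta^*+\Delta):\Delta\in\mathcal K,\ \Delta_T=\chi\}.$$
Let $P_0(\chi)$ be the same minimum with the loss $D(\varepsilon-X\Delta)$ replaced by $D(\varepsilon-X'\Delta)$. The function $P_0$ is convex.

Given $X'$, for feasible $\chi\neq0$, apply Lemma 3 with $W=Z_T\chi/\|\chi\|_2$ and $t=\sqrt\phi\|\chi\|_2$. Here $\pi(z)$ is the least penalty among feasible $\Delta$ with $X'\Delta=z$. If $\|\chi\|_2\le R$, then on $\mathcal E$, except with probability $e^{-MnR^2}$,
$$\Big|P(\chi)-P_0(\chi)+\frac{\sqrt\phi}{n}\psi(\varepsilon)^{\mathrm T}Z_T\chi-\frac\mu2\|\chi\|_2^2\Big|\le\kappa'R^2.\tag{12}$$
This is trivial for $\chi=0$.

*Union bound.* Let $k\ge1$ be an integer with $R=\sqrt k\lambda\le Cr$. There are at most $p^k(3n^2)^{3k}\le p^{8k}$ rounded configurations $(T,w_T,x,x')$ with $|T|\le k$ and $\|x\|_2,\|x'\|_2\le R$. For large $M$, $e^{-MnR^2}\le p^{-9k}$. Hence w.h.p., for every $k$ and every feasible configuration, (12) holds at $x$, $x'$ and $x_\gamma=(1-\gamma)x+\gamma x'$. Convexity of $P_0$ then yields
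$$P(x_\gamma)\le(1-\gamma)L_w(\beta)+\gamma L_w(b)-\frac\mu2\gamma(1-\gamma)\|x-x'\|_2^2+2\kappa'R^2.$$
Lemma 1(a) gives $\|x'\|_2^2\le C\lambda^2|T|$. The smallest admissible $k$ thus has $R^2\le C(\lambda^2|T|+\|x-x'\|_2^2)$. Taking $\kappa'$ small proves (2). ∎

## Appendix B. Proofs for Fixed Designs

We prove Lemma 1 under (C2). For $\theta=(\delta,\Delta)\in\mathbb R^K\times\mathbb R^p$, define
$$\|\theta\|_*^2=\sum_k\omega_kf(\alpha_k^*)\delta_k^2+h\|\Delta\|_\Sigma^2,\qquad N(\theta)^2=\lambda^2+\|\theta\|_*^2+\lambda\|\Delta_{S^c}\|_1,$$
and let $\Theta_B=\{\theta:N(\theta)\le B\sqrt s\lambda\}$. Define the remainder $\mathcal R$ by
$$\mathcal Q(\theta):=Q(\alpha^*+\delta,\beta^*+\Delta)-Q(\alpha^*,\beta^*)=-\nu^{\mathrm T}\delta-\xi^{\mathrm T}\Delta+\tfrac12\|\theta\|_*^2+\mathcal R(\theta),$$
where $\nu_k=\omega_k\{\tau_k-F_n(\alpha_k^*-)\}$ and $\xi=X^{\mathrm T}\psi(\varepsilon)/n$.

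*Step 1: eigenvalues.* We use Maurey's sampling argument, as in [23]. Average $m_n$ independent vectors, each equal to $\|\Delta\|_1\operatorname{sgn}(\Delta_j)$ times the $j$th unit vector with probability $|\Delta_j|/\|\Delta\|_1$. The quadratic form of $\Sigma-\phi I_p$ is nonnegative at this average. Taking expectations gives
$$\phi\|\Delta\|_2^2\le\|\Delta\|_\Sigma^2+\|\Delta\|_1^2/(m_n-1).\tag{13}$$
On $\Theta_B$ we have $\|\Delta_{S^c}\|_1\le B^2s\lambda$, and therefore
$$(\phi-o(1))\|\Delta\|_2^2\le\|\Delta\|_\Sigma^2+o(\lambda)\|\Delta_{S^c}\|_1.\tag{14}$$

*Step 2: increments of the remainder.* For fixed $B$, we claim that
$$|\mathcal R(\theta_0+\theta)-\mathcal R(\theta_0)|=o_P(1)\,N(\theta)^2\tag{15}$$
uniformly over $\theta\in\Theta_B$ and over $\theta_0$ with slopes supported on $S$ and $\|\theta_0\|_*\le B\sqrt{s/n}$.

Fix $\theta_0$ and $R\in[\lambda,B\sqrt s\lambda]$, and consider $N(\theta)\le R$. By (14), $\|\theta\|_2\le CR$ and $\|\theta\|_1\le C\sqrt sR$. Put $d_{ik}=\delta_k+x_i^{\mathrm T}\Delta$, and define $d_{ik}^0$ likewise from $\theta_0$. Then
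$$|d_{ik}^0|+|d_{ik}|\le\bar d:=C(s/\sqrt n+\sqrt sR)=o(1).$$
By Knight's identity [24], the nonlinear part of $\mathcal Q(\theta_0+\theta)-\mathcal Q(\theta_0)$ is $n^{-1}\sum_{i,k}\omega_kg_{ik}$, where
$$g_{ik}=\int_{d_{ik}^0}^{d_{ik}^0+d_{ik}}\big(1\{\varepsilon_i-\alpha_k^*<x\}-1\{\varepsilon_i-\alpha_k^*<0\}\big)\,dx.$$
The columns are centered and $f$ is locally Lipschitz. Hence the mean of this average differs from the increment of $\|\cdot\|_*^2/2$ by at most $C\bar dR(\sqrt{s/n}+R)$.

Each $g_{ik}$ is 1-Lipschitz in $d_{ik}$ and vanishes at $d_{ik}=0$. It also vanishes unless $|\varepsilon_i-\alpha_k^*|\le\bar d$, an event of probability $O(\bar d)$. Let $Y$ be the supremum of the absolute centered average. Symmetrize and apply the contraction principle [22] given the errors, retaining the indicators of these events. Bound the intercept and $S$ coordinates by Cauchy–Schwarz, and the others by Bernstein's maximal inequality. This gives
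$$\mathbb EY\le CR\sqrt{\frac{\bar ds}{n}}+C\frac{R^2}{\lambda}\Big(\sqrt{\frac{\bar d\log p}{n}}+\frac{\log p}{n}\Big)=CR\sqrt{\frac{\bar ds}{n}}+o(R^2).$$

Talagrand's inequality [25] states that $Y\le2\mathbb EY+C\sqrt{\mathcal Vq/n}+CHq/n$ with probability at least $1-e^{-q}$. Here $H$ bounds the summands and $\mathcal V$ bounds their average second moment, so we may take $H=C\sqrt sR$ and $\mathcal V=C\bar dR^2$.

Choose $q=C's\log n$. This allows a union bound over dyadic $R$ and over an $n^{-2}$-net of values of $\theta_0$. The net costs only $O(n^{-2})$, since $\mathcal R$ is $O(1)$-Lipschitz for $\|\cdot\|_*$ on bounded sets. The total error is at most
$$CR\sqrt{\bar ds\log n/n}+CRs^{3/2}\log n/n+o(R^2).$$
The growth conditions in (C2) give $s^2\log n/n^{3/2}=o(\lambda^2)$ and, on multiplying them, $s=o(n^{3/8})$. These imply $s^{3/2}\log n/n=o(\lambda)$. So the total error is $o(R^2)$, proving (15).

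*Step 3: scores.* Consider $m\le p$ fixed vectors $z$ with $\|z\|_n\le1$ and $\|z\|_\infty\le C\sqrt s$. Since $\sqrt s\lambda\to0$, Bernstein's inequality gives
$$\max_z|z^{\mathrm T}\psi(\varepsilon)|/n\le\sqrt{2v\log m/n}+o_P(\lambda).\tag{16}$$
Let $H_S$ be the projection onto the span of $X_S$. Inequality (16) applies to the columns of each of $X$, $(I_n-H_S)X$ and $\sqrt\phi X_S\Sigma_{SS}^{-1}$. Also $\|\nu\|_2=O_P(n^{-1/2})$.

*Step 4: proof of (c).* Let $\theta$ correspond to $b$ or to a point of $\mathcal M(C_0)$, with optimal intercepts. As in Appendix A, the subgradient inequality gives $c_0\|\Delta\|_1\le2\|\Delta_{T_1}\|_1+\|\delta\|_2$ w.h.p. With (13), this yields $\|\Delta\|_1\le C_2\sqrt s\|\theta\|_*$.

On this cone, consider $\|\theta\|_*=r_0:=6C_2\sqrt s\lambda$. By (15) with $\theta_0=0$, the penalized objective there exceeds its value at the truth by at least $r_0^2/2-r_0^2/3-o_P(r_0^2)>0$. By convexity, all the points under consideration lie in a fixed $\Theta_B$. Now (14) gives (c).

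*Step 5: proof of (a), (b) and (d).* Define $\tilde\theta$ by
$$\tilde\delta_k=\frac{\nu_k}{\omega_kf(\alpha_k^*)},\qquad\tilde\Delta_S=\frac{\Sigma_{SS}^{-1}\xi_S}{h},\qquad\tilde\Delta_{S^c}=0.$$
A second moment calculation gives $\|\tilde\theta\|_*=O_P(\sqrt{s/n})$. Put $\tilde\xi=X^{\mathrm T}(I_n-H_S)\psi(\varepsilon)/n$, which vanishes on $S$. By (15), uniformly on each $\Theta_B$,
$$\mathcal Q(\tilde\theta+\theta)-\mathcal Q(\tilde\theta)=-\tilde\xi^{\mathrm T}\Delta+\tfrac12\|\theta\|_*^2+o_P(1)N(\theta)^2.\tag{17}$$

Write the oracle fit as $\tilde\theta+\theta^o$. Its optimality and (17) give $\|\theta^o\|_*=o_P(\lambda)$. Applying (16) to $\tilde\Delta_S$ proves (a).

Let $g$ be a subgradient of $Q$ at the oracle fit that vanishes in the intercept and $S$ coordinates. Move coordinate $j\notin S$ by $\pm\kappa'\lambda$ and use (17). This gives
$$|g_j|\le|\tilde\xi_j|+h\kappa'\lambda/2+o_P(\lambda)$$
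uniformly in $j$. By (16), the right side is at most $(1-2c_0)\lambda$ w.h.p. for small $\kappa'$. This proves (b).

Finally, represent $\beta\in\mathcal M(C_0)$ and its intercepts by $\tilde\theta+\theta$. Apply (17) at $\theta$, $\theta^o$ and $(1-\gamma)\theta+\gamma\theta^o$. Since the penalty is convex,
$$\min L_w\le(1-\gamma)L_w(\beta)+\gamma L_w(b)-\tfrac12\gamma(1-\gamma)\|\theta-\theta^o\|_*^2+o_P(1)N(\theta-\theta^o)^2.$$
Absorb the quadratic part of the remainder into the preceding term, and apply (14) to $\theta-\theta^o$. This proves (d). ∎
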